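# Customers Remember: Optimal Regret for Pricing with Unknown Reference Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices to customers who compare each price with a hidden *reference price*, an exponentially smoothed average of past prices. The seller knows neither the demand curve nor the smoothing rate $\lambda$, and competes with the best *sequence* of $T$ prices. Customers may be loss-averse or gain-seeking. Given only a bound $1/\lambda\le\tau\le T$ on their memory, we obtain regret
$$\tilde O\big(\sqrt T+\min\{\tau,\ \tau^{4/7}T^{2/7}\}\big)$$
in polynomial time, for every compact price set. This is the optimal rate $\sqrt T$ whenever $\lambda\ge T^{-1/2}$. We also prove a matching lower bound, for all $\tau\le T$, on every price set that is not an interval, including every finite price ladder. When memory can be as long as the horizon, the minimax regret on such sets is $\tilde\Theta(T^{6/7})$.

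## 1 Introduction

A discount raises today's sales, but it also lowers what customers expect to pay tomorrow. The standard model of this effect adds to linear demand a kinked function of the difference between the posted price and a smoothed average of earlier prices. If customers react more to losses than to gains, optimal prices settle down (Popescu and Wu, 2007). If they react more to gains, optimal prices can follow complicated patterns, even when the model is known (Hu, Chen and Hu, 2016).

Den Boer and Keskin (2022) studied a seller who must learn the model without observing the reference price. For loss-averse customers they obtained the optimal regret $\sqrt T$ by moving the price slowly. To our knowledge, two questions have remained open. Is $\sqrt T$ attainable against the best price sequence for *arbitrary* reactions to gains and losses and an *unknown* smoothing rate? And how does the optimal regret grow with the customers' memory?

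We approach both through an idea of Khosravi, Paes Leme, Podimata and Tsorvantzis (2023). Their bandit model of ad blindness has a hidden state that obeys the same recursion as a reference price. They observe that repeating one action drives the state to that action's own limit, which separates effects that the feedback mixes together. In pricing this limit is the posted price, so the seller can set the hidden state to a known value without knowing $\lambda$.

### 1.1 Our Contributions

Table 1 summarizes the results. The first question has a positive answer for every price set. We settle the second, up to logarithms, for every price set that is not an interval, and hence in the worst case over price sets. For intervals with $\tau\gg\sqrt T$, our bounds do not match.

| | $\tau\le\sqrt T$ | $\sqrt T\le\tau\le T^{2/3}$ | $T^{2/3}\le\tau\le T$ |
|---|---|---|---|
| Upper bound (Thms 3.1, 4.1) | $\tilde O(\sqrt T)$ | $\tilde O(\tau)$ | $\tilde O(\tau^{4/7}T^{2/7})$ |
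| Lower bound, non-intervals (Thm 5.1) | $\Omega(\sqrt T)$ | $\Omega(\tau)$ | $\Omega(\tau^{4/7}T^{2/7})$ |
| Lower bound, intervals (Thm 5.1) | $\Omega(\sqrt T)$ | $\Omega(\sqrt T+\tau^{4/5})$ | $\Omega(\tau^{4/5})$ |

*Table 1: Regret when the unknown memory $1/\lambda$ is at most $\tau$.*

In Section 3 we repeat the two extreme prices in runs of every dyadic length up to $B$, and then plan by dynamic programming. The runs may be far too short to reset the state. We show that they still determine all future demands up to $\tilde O((1+\tau/B)^2/\sqrt B)$.

In Section 4 we use full resets to turn pieces of candidate plans into meta-arms, which we eliminate in batches. The obstacle is the kink: the unknown $\lambda$ decides which rounds count as gains. We combine a structural property of optimal prices with a binary search over $\lambda$, and evaluate all meta-arms by playing polylogarithmically many.

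In Section 5 we build markets in which the seller must commit to a high or a low reference price before the data can show which is better.

### 1.2 Related Work

The closest work is that of den Boer and Keskin (2022). Besides the loss-averse result, they design policies for gain-seeking customers. As far as we know, that analysis does not cover the best unrestricted price sequence under a general unknown smoothing rate. Kazerouni and Van Roy (2017) analyze Thompson sampling in an episodic model with a finite window of past prices. Agrawal and Tang (2024) obtain $\tilde O(\sqrt T)$ regret when the reference is the plain average of all past prices, so that there is no rate to learn. Without reference effects, $\sqrt T$ lower bounds are due to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014).

Hwang, Choi, Ann and Oh (2026) obtain $\tilde O(\sqrt T)$ regret against the best action sequence when rewards are bilinear in the action and a latent linear state. Asymmetric reference effects are not bilinear.

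From Khosravi et al. (2023) we take resets by repetition, planning on estimated parameters, and batched elimination of meta-arms. The determinant argument in Lemma 4.4 is familiar from linear bandits (Abbasi-Yadkori, Pál and Szepesvári, 2011). That geometric filters lie near a low-dimensional subspace is the basis of spectral filtering (Hazan, Singh and Zhang, 2017). Our hard instances start at an indifference point in the sense of Skiba (1978).

## 2 Model & Preliminaries

Prices come from a known compact set $P\subset[0,1]$ with $L=\min P<H=\max P$. A *model* is a tuple $\theta=(a,b,\eta^+,\eta^-,\lambda,r_1)$. Given prices $p_t$, the reference price and the expected demand are
$$r_{t+1}=(1-\lambda)r_t+\lambda p_t,\qquad d_t=a-bp_t+\eta^+(r_t-p_t)_+-\eta^-(p_t-r_t)_+ .$$
Customers are gain-seeking if $\eta^+>\eta^-$ and loss-averse if $\eta^+<\eta^-$. We write $\eta=\max\{\eta^+,\eta^-\}$.

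After posting $p_t$, the seller observes only $D_t=d_t+\xi_t$. The noise $\xi_t$ is centered and 1-sub-Gaussian given the past and $p_t$. Demand is not truncated at zero. The seller knows $T$, a number $\tau\in[1,T]$, and a constant $b_0\in(0,1/4]$ such that the model lies in
$$\Theta_\tau=\{\theta:\ a,\eta^\pm\in[0,1],\ b\in[b_0,1],\ \lambda\in[1/\tau,1],\ r_1\in[L,H]\}.$$
With $\mathrm{Rev}_\theta(p)=\sum_tp_td_t$, the regret is
$$R(T)=\max_{p\in P^T}\mathrm{Rev}_\theta(p)-\mathbb E\,\mathrm{Rev}_\theta(p_1,\dots,p_T).$$

The symbols $\lesssim,O,\Omega$ hide constants that depend only on $P$ and $b_0$, and $T$ exceeds such a constant. The symbol $\tilde O$ also hides powers of $\log T$. Unmarked norms are Euclidean. Routine proofs are in Appendix A.

**Lemma 2.1.** *Fix $\theta\in\Theta_\tau$ and a price sequence.*

*(a) Moving $r_1$ by $\delta$ changes the revenue by at most $\tau|\delta|$.*

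*(b) Moving one price by $\delta$ changes the revenue by at most $5|\delta|$. The part due to the two reference terms changes by at most $3\eta|\delta|$.*

*(c) If $r_1$ and all prices lie in an interval of length $\Delta$, then $|\partial^kr_t/\partial\lambda^k|\le k!\,\Delta/\lambda^k$ for all $k\ge1$.*

## 3 General Memory Algorithm

This section gives an algorithm for all memory lengths. By Theorem 5.1, it is optimal on non-intervals, up to a logarithm, when $\tau\ge T^{2/3}$.

**Theorem 3.1.** *Algorithm 1 runs in polynomial time and has $R(T)\lesssim(T^{2/3}+\tau^{4/7}T^{2/7})\log T$.*

### 3.1 Dynamic Programming with a Fitted Model

For both upper bounds we replace $P$ by a $1/T$-net of size $O(T)$ that contains $L$ and $H$. By Lemma 2.1(b), this costs $O(1)$. Running times assume that the net is given.

**Lemma 3.2.** *Given a model, an initial reference, a nonempty $Q\subseteq P$ and $n\le2T$, one can compute in time $T^{O(1)}$ a sequence whose revenue is within $1$ of the best in $Q^n$.*

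Let $\mathcal G\subset\Theta_\tau$ be a grid of mesh $T^{-3}$, and let $\theta^\circ\in\mathcal G$ be nearest to the true model. By Lemma 2.1(c), its demands are within $O(T^{-2})$ of the true ones on every sequence. We may therefore measure regret under $\theta^\circ$.

Suppose that a set $\mathcal V\subseteq\mathcal G$ and a batch of prices are fixed before the batch begins. Each $\theta\in\mathcal V$ predicts a vector $d^\theta$ of demands for designated rounds of the batch. Let $D$ be the observed vector, let $\hat\theta\in\mathcal V$ minimize $\|D-d^\theta\|$, and put
$$\mathrm{Fit}(\mathcal V)=\{\theta\in\mathcal V:\|d^\theta-d^{\hat\theta}\|\le\beta\},$$
where $\beta$ is a large constant times $\sqrt{\log T}$.

**Lemma 3.3.** *If $\theta^\circ\in\mathcal V$ and its predictions are within $O(T^{-2})$ of the true means, then $\theta^\circ\in\mathrm{Fit}(\mathcal V)$ with probability at least $1-T^{-3}$.*

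### 3.2 Estimating Demand from Incomplete Resets

Let $B$ be a power of two. The sequence $E_B$ consists, for each $\ell=1,2,4,\dots,B$, of $B/\ell$ copies of the block
$$L^{3\ell}H^{3\ell}L^{3\ell}H^{3\ell},$$
where exponents denote repetition. Its length is $12B(1+\log_2B)$.

> **Algorithm 1**
> 1. Let $B$ be the least power of two that is at least $\max\{T^{2/3},\tau^{4/7}T^{2/7}\}$.
> 2. Post $E_B$ and compute the least-squares model $\hat\theta\in\mathcal G$.
> 3. Plan the remaining rounds for $\hat\theta$ by Lemma 3.2, starting from its current reference, and post that plan.

Both of our algorithms stop when round $T$ is reached.

The rate $\lambda$ cannot be estimated when reference effects are weak. The next lemma therefore weights its error by their strength. Primes denote quantities under $\theta'$.

**Lemma 3.4.** *Suppose $\theta,\theta'\in\Theta_\tau$ satisfy $\sum_t(d_t-d_t')^2\le B\varepsilon^2$ along $E_B$. Put*
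$$\varepsilon_1=\varepsilon(1+\tau/B)^2,\qquad \rho=|\lambda-\lambda'|/\max\{\lambda,\lambda'\}.$$
*Then $|\eta^\pm-\eta'^\pm|\lesssim\varepsilon_1$ and $(\eta+\eta')\rho\lesssim\varepsilon_1$. Moreover, $|d_t-d_t'|\lesssim\varepsilon_1$ in every round after $E_B$, whatever prices follow.*

*Proof.* Put $A=a-bL$ and $X_t=\eta^+(r_t-L)\in[0,\eta^+]$. Then $d_t=A+X_t$ whenever $p_t=L$. Let $\ell$ be the largest power of two not exceeding $\min\{B,1/\lambda\}$, and set
$$\mu=\lambda\ell,\qquad\alpha=(1-\lambda)^\ell,\qquad\alpha'=(1-\lambda')^\ell .$$
Then $\mu\le1$ and $1/\mu\le2(1+\tau/B)$.

*Five accurate rounds.* Take a block of scale $\ell$ and an offset $0\le s<\ell$. Let $t_0$ be round $s+1$ of the block. The rounds $t_0+j\ell$ with $j\in\{0,1,2,6,7\}$ have price $L$. There are $B$ disjoint such tuples. For one of them, the five differences $e_j=d_{t_0+j\ell}-d'_{t_0+j\ell}$ are all at most $\varepsilon$ in magnitude. For this tuple define
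$$f_j=A-A'+X_{t_0}\alpha^j-X'_{t_0}\alpha'^j,\qquad \phi(v)=\big(1-(1-v)^{3\ell}\big)(1-v)^s,$$
and let $G=(H-L)\eta^+\phi(\lambda)$ and $G'=(H-L)\eta'^+\phi(\lambda')$. The reference recursion gives $e_j=f_j$ for $j\le2$, and
$$e_6=f_6+G-G',\qquad e_7=f_7+G\alpha-G'\alpha'.$$
The sequence $f_j$ satisfies the linear recurrence with characteristic roots $1,\alpha,\alpha'$, whose coefficients are bounded. Hence $|f_6|,|f_7|\lesssim\varepsilon$, and
$$|G-G'|\lesssim\varepsilon,\qquad G|\alpha-\alpha'|\lesssim\varepsilon.\tag{1}$$

*The rate.* Since $(1-\lambda)^s\ge1/e$, we have $\phi(\lambda)\gtrsim\mu$. The segment between $\lambda$ and $\lambda'$ contains an interval of length $\lambda\rho/2$ inside $[0,\min\{1,3/(2\ell)\}]$. On that interval the derivative of $(1-v)^\ell$ has magnitude $\gtrsim\ell$, so $|\alpha-\alpha'|\gtrsim\mu\rho$. Now (1) gives $\eta^+\rho\lesssim\varepsilon/\mu^2\lesssim\varepsilon_1$. Repeating the argument with the models exchanged gives $\eta'^+\rho\lesssim\varepsilon_1$.

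*The strength and the state.* We claim that
$$|\eta^+-\eta'^+|+|X_{t_0}-X'_{t_0}|\lesssim\varepsilon_1.\tag{2}$$
If $\rho\ge1/2$, all four numbers are $O(\varepsilon_1)$. Otherwise $|\lambda-\lambda'|\le2\lambda\rho$. Both $\phi(v)$ and $(1-v)^\ell$ are $4\ell$-Lipschitz, so
$$\phi(\lambda)|\eta^+-\eta'^+|\lesssim|G-G'|+\eta'^+\mu\rho,\qquad(1-\alpha)|X_{t_0}-X'_{t_0}|\lesssim|f_0-f_1|+\eta'^+\mu\rho .$$
Since $\phi(\lambda)$ and $1-\alpha$ are both $\gtrsim\mu$, (2) follows. Then $|f_0|\le\varepsilon$ gives $|A-A'|\lesssim\varepsilon_1$.

*Later rounds.* Suppose $\lambda'\ge\lambda$; the other case is symmetric. For any prices,
$$X_{t+1}-X'_{t+1}=(1-\lambda')(X_t-X'_t)+\lambda'\big[(\eta^+-\eta'^+)(p_t-L)-\rho\,\eta^+(p_t-r_t)\big].$$
The bracket is $O(\varepsilon_1)$, so $|X_t-X'_t|\lesssim\varepsilon_1$ for all $t\ge t_0$. The gain term of $d_t$ equals $(X_t-\eta^+(p_t-L))_+$, so the two models agree on it up to $O(\varepsilon_1)$.

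The same argument applies to the two runs of $H$ in each block, with $\eta^-(H-r_t)$ in place of $X_t$. It controls $\eta^-$, the loss term and $a-bH$. Finally, $a-bp$ interpolates its values at $L$ and $H$. ∎

*Proof of Theorem 3.1.* If $|E_B|\ge T$, the bound is trivial. Otherwise, overwrite the start of an optimal sequence with $E_B$. By Lemma 2.1(b), this loses at most $5|E_B|$. With probability at least $1-T^{-3}$, Lemma 3.4 applies to $\hat\theta$ and $\theta^\circ$ with $\varepsilon=\beta/\sqrt B$. The plan is then within $O(1+T\varepsilon_1)$ of the best continuation of $E_B$. Hence
$$R(T)\lesssim B\log T+\beta\big(TB^{-1/2}+T\tau^2B^{-5/2}\big)\lesssim B\log T.\qquad∎$$

## 4 *Fast* Reference Evolution

When $\tau\le T^{2/3}$, full resets are affordable and we can keep learning throughout the horizon.

**Theorem 4.1.** *Algorithm 2 runs in polynomial time and has $R(T)=\tilde O(\sqrt T+\tau)$.*

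In particular, run with $\tau=\sqrt T$, it needs no information about $\lambda$ and has regret $\tilde O(\sqrt T)+O(\lambda^{-2})$ for every $\lambda>0$. Indeed, either $\lambda\ge T^{-1/2}$ or $T<\lambda^{-2}$.

### 4.1 Plans and Meta-Arms

A *word* $z$ is a finite price sequence. To *run* $z$, post $z_1$ for $\lceil2\tau\log T\rceil$ rounds and then post $z$. The first part brings the reference within $T^{-2}$ of $z_1$, whatever the history. Accordingly, for words, $d^\theta(z)$ and $\mathrm{Rev}_\theta(z)$ are computed from initial reference $z_1$. Lemma 3.3 applies to these predictions.

Optimal prices come from a small set. Put $\pi(p)=p(a-bp)$ and
$$P_\theta=\{p\in P:\ \pi(q)-\pi(p)\le3\eta|q-p|\text{ for all }q\in P\}.$$

**Lemma 4.2.** *Every optimal sequence for $\theta$ uses only prices in $P_\theta$. Either $|P_\theta|\le2$, or $P_\theta$ has diameter at most $6\eta/b_0$.*

*Proof.* The first claim follows from Lemma 2.1(b). Distinct $p,q\in P_\theta$ satisfy $|\pi(p)-\pi(q)|\le3\eta|p-q|$, which says $|a-b(p+q)|\le3\eta$. If $s\in P_\theta$ is a third price, applying this to $(p,s)$ and $(q,s)$ gives $b|p-q|\le6\eta$. ∎

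The algorithm begins with a *warm-up*. It posts $E_B$, where $B$ is now the least power of two that is at least $\max\{\sqrt T,\tau\}$, and sets $\mathcal C=\mathrm{Fit}(\mathcal G)$. By Lemma 3.4, any two models in $\mathcal C$ satisfy
$$|\eta-\eta'|\le\varepsilon_0,\qquad\eta\rho\le\varepsilon_0,\qquad\text{where }\ \varepsilon_0^2\lesssim\frac{\log T}{\sqrt T}.\tag{3}$$
Let $\lambda_-$ and $\lambda_+$ be the smallest and largest rates in $\mathcal C$.

Let $T'$ be the least power of two that is at least $T$. The *plan* of $\theta\in\mathcal C$ is a sequence in $P_\theta^{T'}$ that is within $1$ of optimal for $\theta$. For a power of two $n\le T'$, the *pieces* of length $n$ are the $T'/n$ consecutive words that make up a plan. These are our meta-arms.

### 4.2 Evaluating All Meta-Arms by Playing a Few

On a piece, each round crosses the kink at most once as $\lambda$ varies, up to a negligible error.

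**Lemma 4.3.** *There is a dimension $J\lesssim\log^2T$ with the following property. Each round $t$ of each piece $z$ has a vector $\Psi_{z,t}\in[-1,1]^J$ and a monotone function $s_{z,t}:[\lambda_-,\lambda_+]\to\{+,-\}$. Each $\theta\in\mathcal C$ has vectors $w^+_\theta,w^-_\theta\in[-1,1]^J$. The surrogate*
$$\tilde d^{\,\theta}_t(z)=\big\langle\Psi_{z,t},\,w_\theta^{s_{z,t}(\lambda)}\big\rangle$$
*satisfies $\|\tilde d^{\,\theta}(z)-d^\theta(z)\|\lesssim\log T$.*

*Proof.* Write $x(\lambda)=r_t-z_t$, so that $d_t=a-bz_t+\eta^{\mathrm{sign}(x)}x$.

Let $\lambda_j=2^{-j}$ for $0\le j\le\log_2\tau$. The coordinates of $\Psi_{z,t}$ are $1$, $z_t$, and the numbers $\lambda_j^kx^{(k)}(\lambda_j)/k!$ for $0\le k\le\lceil\log_2T\rceil$. By Lemma 2.1(c), such numbers lie in $[-1,1]$ for every $k$. For $\lambda\in(\lambda_j/2,\lambda_j]$, the truncated Taylor expansion of the polynomial $x$ at $\lambda_j$ thus has error at most $1/T$. Let $w^\pm_\theta$ have coordinates $a$, $-b$ and $\eta^\pm(\lambda/\lambda_j-1)^k$ for this $j$, and zeros elsewhere.

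It remains to choose the signs. A wrong sign costs at most $\bar\eta|x|$, where $\bar\eta$ is the largest $\eta$ in $\mathcal C$.

If $z$ uses at most two prices, the reference stays between them. A sign independent of $\lambda$ is then exact.

Otherwise, by Lemma 4.2, the prices of $z$ have diameter $O(\bar\eta)$. Let $s_{z,t}$ be the sign of the affine interpolant of $x$ at $\lambda_-$ and $\lambda_+$. There are two cases.

- If $\bar\eta\le4\varepsilon_0$, then $\bar\eta|x|\lesssim\bar\eta^2\lesssim\varepsilon_0^2$.
- If $\bar\eta>4\varepsilon_0$, then by (3) every model in $\mathcal C$ has $\eta\ge\bar\eta/2$. So $1-\lambda_-/\lambda_+\le2\varepsilon_0/\bar\eta\le1/2$. By Lemma 2.1(c) with $k=2$, the interpolation error is $O(\bar\eta\cdot\varepsilon_0^2/\bar\eta^2)$. This error bounds $|x|$ whenever the sign is wrong, so again $\bar\eta|x|\lesssim\varepsilon_0^2$.

Each of the at most $2T$ coordinates therefore has error $O(\log T/\sqrt T)$. ∎

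The next lemma gives one small experiment for all pairs of models on opposite sides of a pivot.

**Lemma 4.4.** *Let $\mathcal Z$ be a nonempty set of pieces and let $\nu\in[\lambda_-,\lambda_+]$. One can compute in polynomial time a nonempty $S=S(\mathcal Z,\nu)\subseteq\mathcal Z$ of size $O(\log^3T)$ such that*
$$\|\tilde d^{\,\theta}(z)-\tilde d^{\,\theta'}(z)\|^2\le32+\sum_{z'\in S}\|\tilde d^{\,\theta}(z')-\tilde d^{\,\theta'}(z')\|^2$$
*for all $z\in\mathcal Z$ and all $\theta,\theta'\in\mathcal C$ with $\lambda\le\nu\le\lambda'$.*

*Proof.* Each $s_{z,t}$ is constant on $[\lambda_-,\nu]$ or on $[\nu,\lambda_+]$. Give the pair $(z,t)$ one of four types, according to $s_{z,t}(\nu)$ and the side of $\nu$ on which the sign may change. Given $\lambda\le\nu\le\lambda'$, split each type according to whether $s_{z,t}(\lambda)=s_{z,t}(\lambda')$.

This gives eight classes. On each class both signs are constant. So $\tilde d^{\,\theta}_t-\tilde d^{\,\theta'}_t=\langle\Psi_{z,t},w\rangle$ there, for a single $w$ with $\|w\|^2\le4J$. Moreover, each class depends on only one of $\lambda,\lambda'$, and does so monotonically. As the rates vary, it therefore ranges over a chain of nested sets.

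Fix one chain. For a set $F$ in it, let $M_z(F)=\sum_{t:(z,t)\in F}\Psi_{z,t}\Psi_{z,t}^\top$. Start with $S=\emptyset$ and visit the sets in increasing order. At $F$, as long as some $z\in\mathcal Z$ violates
$$M_z(F)\preceq\Lambda:=I/J+\sum_{z'\in S}M_{z'}(F),\tag{4}$$
add that $z$ to $S$. Each addition at least doubles $\det\Lambda$, and enlarging $F$ does not decrease it. The eigenvalues of $\Lambda$ stay between $1/J$ and $T^{O(1)}$, so there are $O(J\log T)$ additions. At the end, (4) holds for all $z$ and all $F$ in the chain.

Take the union of the eight resulting sets, adding any word if it is empty. Evaluating (4) at each class's vector $w$ and summing over the classes proves the claim. ∎

### 4.3 Batched Elimination

Let $\Gamma$ be a large constant times $\log^{5/2}T$.

> **Algorithm 2**
>
> Perform the warm-up and set $\mathcal A=\mathcal C$. For each phase $n=1,2,4,\dots,T'$:
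> 1. Let $\mathcal Z$ be the set of length-$n$ pieces of the plans of models in $\mathcal A$. Set $\mathcal V=\mathcal C$.
> 2. Let $\nu$ be a median of the distinct rates in $\mathcal V$. Run each word of $S(\mathcal Z,\nu)$ once. Replace $\mathcal V$ by $\mathrm{Fit}(\mathcal V)$, computed on these words.
> 3. If all rates in $\mathcal V$ lie strictly on one side of $\nu$, return to step 2.
> 4. Pick any $\hat\theta\in\mathcal V$. Remove from $\mathcal A$ every model that has a length-$n$ piece $z$ with $\mathrm{Rev}_{\hat\theta}(z)<\max_{z'\in\mathcal Z}\mathrm{Rev}_{\hat\theta}(z')-6\tau-2\Gamma\sqrt n$.
>
> If $\mathcal A$ becomes empty, post $L$ until the end.

*Proof of Theorem 4.1.* Every phase runs a word, so the horizon is reached. Each return to step 2 at least halves the number of distinct rates. A phase therefore runs $O(\log^4T)$ words. Assume that every call to Fit retains $\theta^\circ$. By Lemma 3.3, the opposite event contributes $O(1)$ to the regret.

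*Accuracy.* At step 4, any two members of $\mathcal V$ are within $2\beta$ on the last set $S$. If their rates lie on opposite sides of $\nu$, with equality allowed, Lemmas 4.3 and 4.4 bound their distance on every $z\in\mathcal Z$ by $O(\beta+\sqrt{|S|}\log T)\le\Gamma/2$. If $\hat\theta$ and $\theta^\circ$ lie strictly on the same side, step 3 supplies a member on the other side, and we use the triangle inequality. By Cauchy–Schwarz,
$$|\mathrm{Rev}_{\hat\theta}(z)-\mathrm{Rev}_{\theta^\circ}(z)|\le\Gamma\sqrt n\qquad\text{for all }z\in\mathcal Z.\tag{5}$$

*A common benchmark.* Let $V_n$ be the largest $n$-round revenue under $\theta^\circ$, over all sequences and initial references. By Lemma 2.1(a),
$$V_n+V_k-\tau\le V_{n+k}\le V_n+V_k.$$
Fekete's lemma gives $g$ with $ng\le V_n\le ng+\tau$ for all $n$. Define the *shortfall* of $n$ consecutive rounds as $ng$ minus their revenue. Every shortfall is at least $-\tau$, and the regret is at most $\tau$ plus the algorithm's total shortfall.

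*Elimination.* The plan of $\theta^\circ$ has shortfall at most $\tau+1\le2\tau$. Removing a prefix and a suffix adds at most $2\tau$, and changing the initial reference adds at most $\tau$. So each of its pieces, as a word, has shortfall at most $5\tau$. By (5), $\theta^\circ$ is never removed from $\mathcal A$.

Again by (5), every length-$n$ piece of a surviving model has shortfall at most $11\tau+4\Gamma\sqrt n$. A word of the next phase joins two such pieces, so its shortfall is at most $23\tau+8\Gamma\sqrt n$. Words of the first phase have shortfall $O(1)$.

*Total.* The warm-up has shortfall $O((\sqrt T+\tau)\log T)$. Each reset has shortfall $O(\tau\log T)$, and cutting the last word at round $T$ adds at most $\tau$. Hence
$$R(T)\lesssim\log^4T\sum_{n=1,2,4,\dots,T'}\big(\tau\log T+\Gamma\sqrt n\big)=\tilde O(\sqrt T+\tau).\qquad∎$$

## 5 *Slow* Reference Evolution: Lower Bounds

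**Theorem 5.1.** *Let the noise be standard Gaussian. For every algorithm there is a model in $\Theta_\tau$ on which*

*(a) $R(T)\gtrsim\sqrt T+\min\{\tau,\tau^{4/7}T^{2/7}\}$, if $P$ is not an interval;*

*(b) $R(T)\gtrsim\sqrt T+\tau^{4/5}$, if $P$ is an interval.*

The classical $\sqrt T$ term and part (b) are proved in Appendix B. For the other terms we may assume $\tau\ge\sqrt T$.

### 5.1 Markets That Look Alike at First

If $P$ is not an interval, choose $m$ and $h>0$ with $m\pm h\in P$ and no price strictly between them. If $P$ is an interval, let $m$ be its midpoint and let $h=0$. Put $\tau_0=\tau/K\le T/K$ for a large constant $K$. Implied constants do not depend on $K$ until the final step, and $T$ is large relative to $K$.

For $|\sigma|\le m/12$ and $|\gamma|\le1/12$, consider the model
$$\eta^\pm=\eta=\tfrac14+\gamma,\quad\lambda=\frac1{4\eta\tau_0},\quad b=\tfrac13-\gamma,\quad a=\tfrac23m+\sigma-\gamma m,\quad r_1=m.$$
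It lies in $\Theta_\tau$. With $u_t=p_t-m$ and $y_t=r_t-m$,
$$d_t=\frac m3+\sigma-\frac7{12}u_t+\frac1{4\tau_0}\sum_{s<t}(1-\lambda)^{t-1-s}u_s .$$
Thus $\gamma$ enters demand only through $\lambda$. Replacing $\gamma$ by $-\gamma$ changes $\lambda$ by $O(|\gamma|/\tau_0)$ and $d_t$ by $O(|\gamma|t^2/\tau_0^2)$. By the chain rule, the two laws of the first $B$ rounds satisfy, for any algorithm,
$$\mathrm{KL}\lesssim\gamma^2B^5/\tau_0^4.\tag{6}$$

Next, use the identity $r_{t+1}^2-r_t^2=2\lambda r_t(p_t-r_t)+\lambda^2(p_t-r_t)^2$. It shows that the revenue of $k$ rounds equals a constant minus
$$\mathrm{Cost}=\sum_{t\le k}\big(c_t-(\sigma+\gamma m)u_t\big)+\frac{\eta\,r_{k+1}^2}{2\lambda},\tag{7}$$
where
$$c_t=b(u_t^2-h^2)+\eta(1-\lambda/2)(u_t-y_t)^2\ge0.$$
For fixed prices, (7) is $O(\tau_0)$-Lipschitz in the initial value of $y$. Let $W_k$ be the least cost of $k$ rounds starting from $y=0$.

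### 5.2 A Gap in the Price Set Forces an Early Commitment

Assume $h>0$, and set
$$B=\big\lfloor\min\{h\tau_0/2,\ \tau_0^{4/7}T^{2/7}\}\big\rfloor,\qquad\sigma_0=\frac{\tau_0}{hT},\qquad c_*=\frac{h^2}{32}.$$
A sequence *starts high* if $y_{B+1}\ge0$ and *starts low* if $y_{B+1}\le0$, where $y$ is computed with $\gamma=0$. It is *good* if its cost for $\gamma=0$ is at most $W_T+c_*B/4$.

**Lemma 5.2.** *Let $\gamma=0$ and $|\sigma|\le\sigma_0$.*

*(a) Every good sequence has $\sum_tc_t\lesssim\tau_0$.*

*(b) If $u$ is good and starts high, and $u'$ is good and starts low, then $\sum_t(u_t-u'_t)\gtrsim T$.*

*(c) No good sequence starts low when $\sigma=\sigma_0$, or high when $\sigma=-\sigma_0$.*

*Proof.* We treat $\sigma\ge0$. The proof for $\sigma\le0$ exchanges high and low.

The constant price $m+h$ costs at most $3\tau_0/8-\sigma hk$ over $k$ rounds. Also $\sigma|\sum_tu_t|\le\tau_0/h$ for $k\le T$. This proves (a), and the same bound for optimal sequences of any length $k\le T$.

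*Lengthening an optimal sequence.* Let $\sqrt K\tau_0\le k\le T$. An optimal $k$-round sequence has a round with $c_t\lesssim K^{-1/2}$. There $y_t$ is within $\delta\lesssim K^{-1/4}$ of $h$ or $-h$. Insert $n$ rounds at the corresponding price $m\pm h$ before round $t$. They cost at most $\sigma hn+\delta^2\min\{n,\tau_0\}$, and they move the state by at most $\delta\min\{1,n/\tau_0\}$. Hence
$$W_{k+n}\le W_k+\sigma hn+O(K^{-1/4})\min\{n,\tau_0\}.\tag{8}$$

*Returning to the middle is costly.* Since $|u_t|\ge h$, we have $c_t\ge c_*$ whenever $|y_t|\le h/2$ or $u_ty_t\le0$. The state moves by at most $\lambda$ per round, so the first condition holds for all $t\le h\tau_0/2$. In particular, $\sum_{t\le n}c_t\gtrsim\min\{n,\tau_0\}$.

Take a good sequence. Call $n\ge B$ a *return* if $|y_{n+1}|\le\lambda$. From round $B+1$ until the first return, $y_t$ keeps its sign. Suppose that the first return $n$ is at most $T-\sqrt K\tau_0$. The rounds after $n$ cost at least $W_{T-n}-O(1)$. By (8), for large $K$ and $B$,
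$$\mathrm{Cost}-W_T\ge\sum_{t\le n}\Big(\tfrac34c_t-\sigma(u_t+h)\Big).\tag{9}$$

Suppose the sequence starts low. Every $t\le n$ with $u_t+h>0$ has $u_t\ge h$, and so $c_t\ge c_*$. Also $\sigma(u_t+h)\le2/(hK)\le c_*/4$. So (9) is at least $c_*B/2$, contradicting goodness. There is thus no return up to $T-\sqrt K\tau_0$. Until then every round with $u_t>0$ has $c_t\ge c_*$. By (a), the whole sequence has only $O(T/\sqrt K)$ rounds with $u_t>0$.

Suppose it starts high, and $n\le c_1T$ for a small constant $c_1$ independent of $K$. Then
$$\sigma\sum_{t\le n}(u_t+h)\le\frac2h\min\Big\{\frac nK,\ c_1\tau_0\Big\}\le\frac14\sum_{t\le n}c_t,$$
and (9) again contradicts goodness. So $y_t>0$ for $B<t\le c_1T$. By (a), at least $c_1T-O(T/K)$ rounds have $u_t>0$.

Part (a) also gives $\sum_t(|u_t|-h)\lesssim T/K$, so the two counts prove (b). For (c), a good sequence that starts low has $\sum_tu_t\le0$, and hence nonnegative cost. At $\sigma=\sigma_0$, the constant price $m+h$ costs at most $-5\tau_0/8$, which contradicts goodness. ∎

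*Proof of Theorem 5.1(a).* At $\gamma=0$, the least cost of starting high and the least cost of starting low are continuous in $\sigma$. By Lemma 5.2(c), they coincide for some $|\sigma|\le\sigma_0$. Fix this $\sigma$, so that there are optimal sequences of both kinds.

Now vary $\gamma$. For fixed prices, $\delta_t=y_t^\gamma-y_t^0$ satisfies
$$\delta_{t+1}=(1-\lambda_\gamma)\delta_t+(\lambda_\gamma-\lambda_0)(u_t-y_t^0).$$
Young's convolution inequality gives $\|\delta\|\lesssim|\gamma|\,\|u-y^0\|$ and $\|\delta\|_\infty\lesssim|\gamma|$. Substituting in (7), with $c_t$ evaluated at $\gamma=0$,
$$\mathrm{Cost}_\gamma-\mathrm{Cost}_0=-\gamma m\sum_tu_t+O\Big(|\gamma|\big(\tau_0+\textstyle\sum_tc_t\big)\Big).\tag{10}$$

Take $\gamma=c_2B/T$ for a small constant $c_2$, and consider a sequence that starts low.

- If it is not good, its regret under $\gamma$ is at least $c_*B/4-O(\gamma T)\gtrsim B$, by (10).
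- If it is good, compare it with a sequence that starts high and is optimal at $\gamma=0$. By (10) and Lemma 5.2(a,b), its regret under $\gamma$ is at least $\gamma(\Omega(T)-O(T/K))\gtrsim B$.

Likewise, every sequence that starts high has regret $\gtrsim B$ under $-\gamma$.

How a sequence starts is determined by its first $B$ prices. By (6), their laws under $\gamma$ and $-\gamma$ have $\mathrm{KL}\lesssim c_2^2B^7/(T^2\tau_0^4)\le c_2^2$. By Pinsker's inequality, under one of the two models the algorithm starts the wrong way with probability at least $1/4$. Its regret there is $\Omega(B)=\Omega(\min\{\tau,\tau^{4/7}T^{2/7}\})$. ∎

## 6 Discussion

Unknown reference effects, whether loss-averse or gain-seeking, cost only logarithmic factors over classical pricing when memory is at most $\sqrt T$. On a price ladder, longer memory first costs as much as a reset. Beyond $T^{2/3}$, it is cheaper to extrapolate from incomplete resets.

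Three questions remain. For intervals with $\tau\gg\sqrt T$, the exact rate lies somewhere between the first and last rows of Table 1. Our algorithms take the bound $\tau$ as input, and we do not know how well one algorithm can adapt to all values of $\tau$. Finally, the grid over models makes the running time a high-degree polynomial, so practical algorithms would need a different fitting step.

## A Appendix for Sections 2 and 3

*Proof of Lemma 2.1.* Demand is $\eta$-Lipschitz in $r_t$, and a change of state decays by the factor $1-\lambda$ each round. This gives (a).

For (b), the reference revenue changes by at most $2\eta|\delta|$ in the altered round. In later rounds it changes by at most $\eta\sum_{j\ge0}\lambda(1-\lambda)^j|\delta|\le\eta|\delta|$ in total. The term $p(a-bp)$ is 2-Lipschitz.

For (c), differentiating the recursion gives $r^{(1)}_{t+1}=(1-\lambda)r^{(1)}_t+p_t-r_t$ and $r^{(k)}_{t+1}=(1-\lambda)r^{(k)}_t-kr_t^{(k-1)}$ for $k\ge2$. All these derivatives vanish at $t=1$, and induction on $k$ gives the bound. ∎

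*Proof of Lemma 3.2.* Round the reference to a multiple of $(2T)^{-3}$ in every round. On any sequence, the rounded reference stays within $(2T)^{-2}$ of the exact one, so the revenue changes by at most $1/(2T)$. Backward induction solves the rounded problem exactly. ∎

*Proof of Lemma 3.3.* Let $v=d^{\hat\theta}-d^{\theta^\circ}$. Optimality of $\hat\theta$ gives
$$\|v\|^2\le2\langle D-d^{\theta^\circ},v\rangle\le2\langle\xi,v\rangle+O(\|v\|).$$
Each of the $T^{O(1)}$ possible vectors $v$ is fixed before the batch. A sub-Gaussian tail bound and a union bound give $\langle\xi,v\rangle\lesssim\|v\|\sqrt{\log T}$ for all of them, with probability at least $1-T^{-3}$. ∎

## B Appendix for Section 5

*The $\sqrt T$ term.* Use the values of $a$ and $b$ from Section 5.1, with $\eta^\pm=0$. Let $c$ be a small constant.

If $h>0$, take $\gamma=0$ and $\sigma=\pm c/\sqrt T$. The two laws have $\mathrm{KL}=2c^2$, and each round on the wrong side of $m$ loses at least $2h|\sigma|$. Pinsker's inequality gives regret $\Omega(\sqrt T)$.

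If $h=0$, take $\sigma=0$ and $\gamma\in\{0,T^{-1/4}\}$. At $\gamma=0$ the regret is $\frac13\mathbb E\|u\|^2$, so assume $\mathbb E\|u\|^2\le c\sqrt T$. Then $\mathrm{KL}\le c/2$. By Markov's and Pinsker's inequalities, $\|u\|^2\le4c\sqrt T$ with probability at least $1/2$ under $\gamma=T^{-1/4}$. On that event the regret $b\sum_t(u_t-\gamma m/(2b))^2$ is $\Omega(\sqrt T)$. ∎

*Proof of Theorem 5.1(b).* Use Section 5.1 with $h=\sigma=0$ and $B=\lfloor c\tau_0^{4/5}\rfloor$. Let $\gamma>0$ be a constant so small that the price $m+u^*$, where $u^*=\gamma m/(2b)$, lies in $P$ for both $\gamma$ and $-\gamma$. Put $\kappa=b(u^*)^2$. A round costs
$$-\kappa+b(u_t-u^*)^2+\eta(1-\lambda/2)(u_t-y_t)^2,$$
and $W_k\le-\kappa k+O(\tau_0)$. For $k\ge T/2$ and large $K$, an optimal $k$-round sequence therefore has a round with $b(y_t-u^*)^2\le\kappa/2$. Inserting the price $r_t$ there leaves the state unchanged, so $W_{k+1}\le W_k-\kappa/2$.

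Consider a sequence with $\sum_{t\le B}u_t\le0$. Since $|y_t|\le\lambda t$, it has $y_{B+1}=\lambda\sum_{t\le B}(u_t-y_t)\le\lambda^2B^2$. Let $n$ be the first round in $[B,T/2]$ with $y_{n+1}\ge0$, or $\lfloor T/2\rfloor$ if there is none. Then $y_{n+1}\le\lambda+\lambda^2B^2$, and
$$\sum_{t\le n}u_t=\sum_{t\le n}y_t+y_{n+1}/\lambda\le1+2\lambda B^2=o(B).$$
So the first $n$ rounds cost at least $-o(B)$. If $y_{n+1}\ge0$, the rest costs at least $W_{T-n}-o(B)\ge W_T+\kappa B/2-o(B)$. Otherwise the rest costs at least $-\kappa\lceil T/2\rceil\ge W_T+\Omega(T)$.

In both cases the regret under $\gamma$ is $\Omega(B)$. The same argument applies under $-\gamma$ when $\sum_{t\le B}u_t\ge0$. By (6), $\mathrm{KL}\lesssim c^5$, and Pinsker's inequality gives regret $\Omega(\tau^{4/5})$ under one of the two models. ∎
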